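\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Convergence for Clipped SGD\\ on Convex $(L_0,L_1)$-Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaash, Levy and Carmon proved a high-probability convergence rate for clipped SGD on convex $(L_0,L_1)$-smooth functions with sub-Gaussian noise. We give a short, self-contained proof of their theorem, with the same algorithms, hypotheses and constants. The proof is the usual in-expectation analysis of SGD with an $L^q$ norm in place of the expectation, followed by one application of Markov's inequality.
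\end{abstract}

\section{Introduction}

Clipping keeps a gradient method from taking long steps where the objective is steep. To explain why this helps, Zhang et al.~\cite{zhang2019} proposed studying functions whose curvature may grow with their slope.

\begin{definition}\label{def:smooth}
We call $f:\R^d\to\R$ \emph{$(L_0,L_1)$-smooth} when it is twice differentiable and $\norm{\nabla^2 f}\le L_0+L_1\norm{\nabla f}$ everywhere.
\end{definition}

At distance $R_0$ from a minimizer, such a function can have curvature exponential in $L_1R_0$. Gaash, Levy and Carmon~\cite{glc} showed that, for convex $f$, clipped SGD does not pay this price. Up to logarithmic factors, once the number of steps $T$ exceeds $(L_1R_0)^2$, the method attains with high probability the rate $L_0R_0^2/T+\sigma R_0/\sqrt T$ of SGD on $L_0$-smooth functions.

Their proof has several layers. It replaces the oracle by one with bounded noise. It applies a martingale tail bound to every prefix of the run and takes a union bound. The martingale increments depend on the distance to the minimizer, so it bounds that distance by induction. Finally, it argues separately about steps where the gradient dominates the noise and steps where it does not.

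\paragraph{Our contribution.}
We prove the main theorem of~\cite{glc} (their Theorem~1) without any of these layers. Two observations take their place.
\begin{itemize}
\item The inequality that bounds the gradient by the optimality gap remains true for an \emph{arbitrary} estimate of the gradient, up to the squared error of that estimate (Lemma~\ref{lem:self}). We thus get one descent inequality that holds on every sample path. The noise need not be bounded, and we never compare it with the gradient or with the clipping threshold.
\item The usual potential, squared distance plus accumulated progress, is the squared length of a vector in $\R^{d+1}$. The update noise is a centered perturbation of this vector. An $L^q$ form of the bias--variance identity (Lemma~\ref{lem:moment}) therefore gives a recursion with no cross term, and we need no prior bound on the iterates.
\end{itemize}
Each lemma has a one-paragraph proof, which we include. The only probabilistic inequalities we quote are those of H\"older, Minkowski and Markov. We do not treat the second theorem of~\cite{glc}, which concerns adaptive step sizes.

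Section~\ref{sec:related} reviews earlier work and credits the ideas we use. Section~\ref{sec:analysis} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. The two lemmas are in the appendices.

\section{Related work}\label{sec:related}

\paragraph{Clipping for convex $(L_0,L_1)$-smooth functions.}
With exact gradients, Gorbunov et al.~\cite{gorbunov} and Vankov et al.~\cite{vankov} obtain the rate $L_0R_0^2/T$ after $O((L_1R_0)^2)$ steps. The stochastic theorem, its algorithms and the plan of showing that at most half of the steps are clipped are due to Gaash et al.~\cite{glc}. We keep that plan. Computing the step size from a separate sample also appears in Yang et al.~\cite{yang}.

Later work goes further, with different algorithms. El Bakkali El Kadi et al.~\cite{elbakkali} analyze single-sample clipping under heavy-tailed noise, with a stochastic term that depends on $L_1R_0$. They use a bound on the clipping bias, a stopping time, Freedman's inequality and a trimmed average. Rudomanov et al.~\cite{rudomanov} determine the optimal oracle complexity using a two-stage accelerated method, whose analysis relies on all gradient errors being small simultaneously. We know of no earlier proof of Theorem~\ref{thm:main} besides the original one.

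\paragraph{High-probability analysis of SGD.}
The reduction to bounded noise and the induction on distances in~\cite{glc} come from Attia and Koren~\cite{attia}. Liu et al.~\cite{liu} instead handle unbounded domains through the moment generating function of a weighted sum. Closer to our approach, Bach~\cite{bach} bounds high moments of squared distance plus accumulated gap for SGD with bounded gradients.

\paragraph{Origin of the two lemmas.}
For the exact gradient, Lemma~\ref{lem:self} is, up to constants, the known self-bounding property of $(L_0,L_1)$-smooth functions~\cite{zhang2020,koloskova}, which~\cite{glc} also uses. Lemma~\ref{lem:moment} is a known consequence of the uniform smoothness of Lebesgue spaces; see Rio~\cite{rio}, Ricard and Xu~\cite{ricard}, and Huang et al.~\cite[Proposition~4.3]{huang}. Huang et al.\ use it as a substitute for orthogonality in recursions for random matrix products, and Li et al.~\cite{li} apply inequalities of this kind to SGD iterates. What we add is the form of Lemma~\ref{lem:self} for inexact gradients, and a potential through which a single such recursion controls both the gaps and the number of clipped steps.

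\section{Analysis}\label{sec:analysis}

\paragraph{Notation.}
Vector norms are Euclidean and matrix norms are spectral. For iterates $x_t$ and a minimizer $x^\star$, let $R_t=\norm{x_t-x^\star}$ and $\Delta_t=f(x_t)-f(x^\star)$. For a random variable $Z\ge0$ and $q\ge1$, write
\[
\E_q Z=\big(\E[Z^q]\big)^{1/q}.
\]
Like the expectation, $\E_q$ is monotone and positively homogeneous. By Minkowski's inequality it is subadditive. We abbreviate $\E_q(\norm{X}^2)$ to $\E_q\norm{X}^2$.

\paragraph{Problem setting.}
We minimize $f:\R^d\to\R$ from a fixed point $x_0$ using a gradient oracle $\mathcal G$. The hypotheses are those of~\cite{glc}.

\begin{assumption}\label{as:f}
The objective $f$ is convex and $(L_0,L_1)$-smooth, and has a minimizer $x^\star$ with $R_0\le R$, where $R\in(0,\infty]$.
\end{assumption}

\begin{assumption}\label{as:noise}
Conditionally on all earlier answers, the answer to a query at $x$ satisfies
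\[
\E\,\mathcal G(x)=\nabla f(x)
\qquad\text{and}\qquad
\E\exp\big(\norm{\mathcal G(x)-\nabla f(x)}^2/\sigma^2\big)\le e .
\]
\end{assumption}

The step sizes of~\cite{glc} divide by $L_0$ and $R_0$, so both are taken to be positive. We allow $\sigma=0$, meaning exact gradients, and $L_1=0$, reading $1/L_1$ as $\infty$.

\paragraph{Algorithms.}
For $t=0,\dots,T-1$, clipped SGD with double sampling queries $\mathcal G$ twice at $x_t$, obtaining first $g_t^c$ and then $g_t$. It computes a step size $\gamma_t$ from $g_t^c$ and sets
\[
x_{t+1}=\Pi(x_t-\gamma_tg_t),
\]
where $\Pi$ projects onto the ball of radius $R$ around $x_0$. When $R=\infty$ there is no projection. A threshold $c$ divides the steps into the \emph{clipped} set $\T_1=\{t:\norm{g_t^c}\ge c\}$ and the \emph{unclipped} set $\T_2=\{t:\norm{g_t^c}<c\}$. The output $\bar x$ is the average of $x_t$ over $t\in\T_2$, or $x_0$ if $\T_2$ is empty.

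Table~\ref{tab:methods} lists the three choices of $\gamma_t$ and $c$. Given $\delta\in(0,1)$, they are expressed through
\[
q=2+\log\frac T\delta,\quad
\sigma'=3\sigma\sqrt{\log\frac T\delta},\quad
S=\frac{\sigma'\sqrt T}{R_0},\quad
M=\max\{10L_0,S\},\quad
\eta=\frac1{16(L_0+M)}.
\]

\begin{table}[ht]
\centering
\caption{The first three rows of Table~1 in~\cite{glc}. There, $\gamma_t$ is written $\eta_t\alpha_t$ and $q$ is written $\log_+(T/\delta)$.}
\label{tab:methods}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & step size $\gamma_t$ & threshold $c$\\
\midrule
standard & $\eta\min\{1,c/\norm{g_t^c}\}$ & $M/L_1$\\
implicit & $\frac18\big(L_0+S+L_1\norm{g_t^c}\big)^{-1}$ & $M/L_1$\\
conservative & $\eta\min\{1,c/\norm{g_t^c}\}$ & $64MR_0\sqrt{q/T}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Clipped SGD}

\begin{theorem}[Gaash, Levy and Carmon~\cite{glc}]\label{thm:main}
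Under Assumptions~\ref{as:f} and~\ref{as:noise}, fix $\delta\in(0,1)$ and run any method of Table~\ref{tab:methods} for $T\ge q(64L_1R_0)^2$ steps. With probability at least $1-2\delta$,
\[
f(\bar x)-f(x^\star)\le\frac{64q\,\big(11L_0R_0^2+\sigma'R_0\sqrt T\big)}{T}.
\]
\end{theorem}

The statement in~\cite{glc} uses $O(\cdot)$ notation. The constants above are the ones reached at the end of its proof.

\paragraph{Proof of Theorem~\ref{thm:main}.}
There is nothing to prove for $\delta\ge\frac12$, so assume from now on that $\delta<\frac12$. Define the \emph{progress} of step $t$ by
\[
P_t=\max\big\{\gamma_t\Delta_t,\ \gamma_t^2\norm{g_t^c}^2\big\}.
\]
We use two claims, proved below. The first bounds the total progress, and the second collects what we need from Table~\ref{tab:methods}.

\begin{claim}\label{cl:progress}
With probability at least $1-\delta$, we have $\sum_{t<T}P_t\le2qR_0^2$.
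\end{claim}

\begin{claim}\label{cl:steps}
Every step satisfies
\begin{equation}\label{eq:upper}
\gamma_t\big(L_0+S+L_1\norm{g_t^c}\big)\le\tfrac18 .
\end{equation}
Moreover, $\gamma_t\norm{g_t^c}\ge2R_0\sqrt{q/T}$ for $t\in\T_1$, and $\gamma_t\ge\eta$ for $t\in\T_2$.
\end{claim}

Together they show that, with probability at least $1-\delta$,
\[
\frac{4qR_0^2}{T}\,|\T_1|+\eta\sum_{t\in\T_2}\Delta_t\ \le\ \sum_{t<T}P_t\ \le\ 2qR_0^2 .
\]
Both terms on the left are nonnegative. The first gives $|\T_1|\le T/2$, and so $|\T_2|\ge T/2$. The second, with convexity, then gives
\[
f(\bar x)-f(x^\star)\le\frac1{|\T_2|}\sum_{t\in\T_2}\Delta_t\le\frac{4qR_0^2}{\eta T}=\frac{64q(L_0+M)R_0^2}{T}.
\]
The theorem follows because $L_0+M\le11L_0+S$. \qed

\paragraph{Proof of Claim~\ref{cl:steps}.}
The hypothesis on $T$ gives $64MR_0\sqrt{q/T}\le c\le M/L_1$ in all three rows. In the standard and conservative rows,
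\[
\gamma_t(L_0+S)\le\eta(L_0+M)=\tfrac1{16}
\qquad\text{and}\qquad
\gamma_tL_1\norm{g_t^c}\le\eta M\le\tfrac1{16},
\]
which add up to~\eqref{eq:upper}. In the implicit row, \eqref{eq:upper} is an equality and $L_1=M/c$, so
\[
\gamma_t^{-1}\le8\big(L_0+M+M\norm{g_t^c}/c\big)\le\eta^{-1}\max\{1,\norm{g_t^c}/c\}.
\]
Hence $\gamma_t\ge\eta\min\{1,c/\norm{g_t^c}\}$ in every row. On $\T_2$ this says $\gamma_t\ge\eta$. On $\T_1$ it says $\gamma_t\norm{g_t^c}\ge\eta c$, and $\eta c\ge2R_0\sqrt{q/T}$ because $\eta M\ge\frac1{32}$. \qed

\paragraph{Proof of Claim~\ref{cl:progress}.}
Write $\xi_t=\gamma_t(g_t-\nabla f(x_t))$ and $\xi_t^c=\gamma_t(g_t^c-\nabla f(x_t))$ for the scaled errors.

\emph{The noise.} We have $z^q\le(q/e)^qe^z$ for all $z\ge0$. By Assumption~\ref{as:noise}, every oracle answer therefore satisfies
\begin{equation}\label{eq:oracle}
\E_q\norm{\mathcal G(x_t)-\nabla f(x_t)}^2\le q\sigma^2\le(\sigma')^2,
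\end{equation}
where the last step uses $\log(T/\delta)\ge\log2>\frac14$. By~\eqref{eq:upper}, $\gamma_t\sigma'\le R_0/(8\sqrt T)$ on every sample path. Hence
\begin{equation}\label{eq:noise}
\E_q\norm{\xi_t}^2\le\frac{R_0^2}{64T}
\qquad\text{and}\qquad
\E_q\norm{\xi_t^c}^2\le\frac{R_0^2}{64T}.
\end{equation}

\emph{One step.} Apply Lemma~\ref{lem:self} with $x=x_t$ and $g=g_t^c$, multiply by $\gamma_t^2$, and use~\eqref{eq:upper}:
\[
\gamma_t^2\max\big\{\norm{\nabla f(x_t)}^2,\norm{g_t^c}^2\big\}\le\gamma_t\Delta_t+2\norm{\xi_t^c}^2 .
\]
The right-hand side thus bounds each of $\gamma_t^2\norm{\nabla f(x_t)}^2$ and $P_t$. Let $y_t=x_t-\gamma_t\nabla f(x_t)-x^\star$. Convexity gives $\langle\nabla f(x_t),x_t-x^\star\rangle\ge\Delta_t$, so
\begin{equation}\label{eq:descent}
\norm{y_t}^2+P_t\le R_t^2-2\gamma_t\Delta_t+\gamma_t^2\norm{\nabla f(x_t)}^2+P_t\le R_t^2+4\norm{\xi_t^c}^2 .
\end{equation}

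\emph{The recursion.} Define a potential and two vectors in $\R^{d+1}$ by
\[
V_t=R_t^2+\sum_{s<t}P_s,\qquad
X=\Big(y_t,\ \sqrt{P_0+\dots+P_t}\Big),\qquad
Y=(-\xi_t,\ 0).
\]
The projection is nonexpansive and fixes $x^\star$, so $R_{t+1}\le\norm{y_t-\xi_t}$ and $V_{t+1}\le\norm{X+Y}^2$. By~\eqref{eq:descent}, $\norm X^2\le V_t+4\norm{\xi_t^c}^2$. Both $X$ and $\gamma_t$ are determined before $g_t$ is drawn, so $\E[Y\mid X]=0$. Lemma~\ref{lem:moment} and~\eqref{eq:noise} now give
\[
\E_qV_{t+1}\le\E_qV_t+4\,\E_q\norm{\xi_t^c}^2+(2q-1)\,\E_q\norm{\xi_t}^2\le\E_qV_t+\frac{(2q+3)R_0^2}{64T}.
\]
Starting from $V_0=R_0^2$ and using $q\ge2$, we obtain
\[
\E_qV_T\le\Big(1+\frac{2q+3}{64}\Big)R_0^2\le\tfrac23\,qR_0^2 .
\]
By Markov's inequality for $V_T^q$, the event $V_T\le3\,\E_qV_T$ fails with probability at most $3^{-q}\le\delta$. On this event, $\sum_{t<T}P_t\le V_T\le2qR_0^2$. \qed

\subsection{Two by-products}

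\paragraph{Weaker noise assumptions.}
Sub-Gaussianity and the formula for $\sigma'$ were used only in~\eqref{eq:oracle}. The theorem therefore holds for any unbiased oracle and any $\sigma'$ such that $\E\norm{\mathcal G(x)-\nabla f(x)}^{2q}\le(\sigma')^{2q}$ at each query. In particular, noise bounded by $\sigma$ permits $\sigma'=\sigma$, which is the other setting in~\cite{glc}.

\paragraph{No logarithm in the smooth term.}
Let $\theta=S/(L_0+S)$. Inequality~\eqref{eq:upper} gives $\gamma_tS\le\theta/8$, so the bounds in~\eqref{eq:noise} improve by a factor $\theta^2\le\theta$. The recursion then also yields $\E_qV_T\le(1+q\theta)R_0^2$. On the event $V_T\le3\,\E_qV_T$ we already have $|\T_2|\ge T/2$. Since $1/\eta\le176(L_0+S)$, on that event
\[
f(\bar x)-f(x^\star)\le\frac{2V_T}{\eta T}=O\bigg(\frac{L_0R_0^2}{T}+\frac{q\,\sigma'R_0}{\sqrt T}\bigg).
\]

\section{Conclusion}\label{sec:conclusion}

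The guarantee of~\cite{glc} for clipped SGD follows from one pathwise inequality and one telescoping sum in $L^q$. Double sampling enters at a single point, the identity $\E[Y\mid X]=0$. It would be interesting to know whether a similar recursion can absorb the bias of single-sample clipping, or shorten the analysis of accelerated methods.

\appendix

\section{A Lemma for \texorpdfstring{$(L_0,L_1)$}{(L0,L1)}-Smooth Functions}

\begin{lemma}\label{lem:self}
Let $f$ be $(L_0,L_1)$-smooth with $L_0>0$, and let $x^\star$ minimize $f$. For all $x,g\in\R^d$,
\[
\max\big\{\norm{\nabla f(x)}^2,\norm g^2\big\}\le8\big(L_0+L_1\norm g\big)\big(f(x)-f(x^\star)\big)+2\norm{g-\nabla f(x)}^2 .
\]
\end{lemma}

\begin{proof}
Let $G=\norm{\nabla f(x)}$. The case $G=0$ is immediate, so assume $G>0$. Put $L=L_0+2L_1G$ and $y=x-\nabla f(x)/L$. On the segment from $x$ to $y$ the gradient norm is at most $2G$. Otherwise it would first reach $2G$ at some $z\ne y$, and the bound $\norm{\nabla^2f}\le L$ on $[x,z]$ would give $G\le\norm{\nabla f(z)-\nabla f(x)}\le L\norm{z-x}<G$. Hence $\norm{\nabla^2f}\le L$ on $[x,y]$, and Taylor's theorem gives $f(x^\star)\le f(y)\le f(x)-G^2/(2L)$. Now let $a=\min\{G,\norm g\}$. Since $u\mapsto u^2/(L_0+L_1u)$ increases on $[0,\infty)$,
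\[
4\big(f(x)-f(x^\star)\big)\ge\frac{G^2}{L_0+L_1G}\ge\frac{a^2}{L_0+L_1a}\ge\frac{a^2}{L_0+L_1\norm g}.
\]
Finally, $\max\{G,\norm g\}\le a+\norm{g-\nabla f(x)}$, whose square is at most $2a^2+2\norm{g-\nabla f(x)}^2$.
\end{proof}

\section{A Lemma on Probability}

When $\E[Y\mid X]=0$, the in-expectation analysis of SGD uses the identity $\E\norm{X+Y}^2=\E\norm X^2+\E\norm Y^2$. The following known inequality~\cite{rio,ricard,huang} is its counterpart for $\E_q$.

\begin{lemma}\label{lem:moment}
Let $q\ge2$, and let $X,Y$ be random vectors in $\R^n$ with $\E[Y\mid X]=0$. Then
\[
\E_q\norm{X+Y}^2\le\E_q\norm X^2+(2q-1)\,\E_q\norm Y^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite and that $X$ is not almost surely zero. The convex function $z\mapsto\norm z^{2q}$ has gradient $2q\norm z^{2q-2}z$ and Hessian of norm $2q(2q-1)\norm z^{2q-2}$. By dominated convergence we can differentiate $F(u)=\E\norm{X+uY}^{2q}$ twice under the expectation. This gives $F'(0)=2q\,\E[\norm X^{2q-2}\langle X,Y\rangle]=0$ and, by H\"older's inequality,
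\[
0\le F''(u)\le2q(2q-1)\,\E\big[\norm{X+uY}^{2q-2}\norm Y^2\big]\le2q(2q-1)\,F(u)^{1-1/q}\,\E_q\norm Y^2 .
\]
In particular $F\ge F(0)>0$. The function $\phi=F^{1/q}$ therefore satisfies $\phi'(0)=0$ and, as the $q$-th root is concave,
\[
\phi''\le\tfrac1qF^{1/q-1}F''\le2(2q-1)\,\E_q\norm Y^2 .
\]
Taylor's theorem gives $\phi(1)\le\phi(0)+(2q-1)\,\E_q\norm Y^2$, which is the stated inequality.
\end{proof}

\end{document}
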